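# Optimal derivative-free regularization of nonlinear monotone equations from inexact operator values

Claude

*Autonomous unpublished manuscript*

**Abstract:** George and Nair analysed a derivative-free iteration for ill-posed equations with a monotone operator whose derivative is bounded and self-adjoint. It has error $O(\delta^{p/(p+1)})$ for data error $\delta$ and source conditions of order $p\le1$ at the initial guess. We keep their range invariance and smallness conditions, admit every $p>0$, and allow an error $\eta\le\delta$ in each computed value of the operator. In an infinite-dimensional Hilbert space and for small $\delta$, we prove that the least worst-case error of deterministic methods using $n$ values has the exact order

$$\delta^{p/(p+1)}+(\delta\eta)^{1/3}+n^{-p/\gamma}+\eta^{1/2}n^{-1/(2\gamma)},$$

where $\gamma=1/2$ for self-adjoint derivatives and $\gamma=1$ without self-adjointness. The best order of accuracy is reached, with the optimal order of evaluations, by a method that needs only an upper bound for $p$. In the self-adjoint case the error formula extends to a class of general source conditions that contains those of George and Nair.

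**Keywords:** Derivative-free method, monotone operator, Lavrentiev regularization, inexact evaluations, saturation, minimax error

**MSC 2020:** 65J15, 65J20, 47J06, 47H05, 65Y20

## 1 Introduction

Let $X$ be a real Hilbert space and let $F:D(F)\subseteq X\to X$ be monotone, so that $\langle F(x)-F(x'),x-x'\rangle\ge0$ on $D(F)$. We want to recover a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from an initial guess $x_0$ and data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Closed balls are written $\overline{B(x,r)}$.

Lavrentiev regularization replaces (1.1) by $F(x)+\alpha(x-x_0)=y^\delta$. Following Semenova [14], George and Nair [2] solved this equation by a fixed point iteration that uses only values of $F$. They assumed that $F'$ is bounded and self-adjoint, that a range invariance condition with a smallness restriction holds at $x_0$, and that $x_0-x^\dagger=\varphi(F'(x_0))v$ for a function $\varphi$ of order at most one. They obtained the error $O(\psi^{-1}(\delta))$, where $\psi(\lambda)=\lambda\varphi^{-1}(\lambda)$, both for an a priori parameter and for the balancing principle of [11]. For $\varphi(\lambda)=\lambda^p$ with $p\le1$, their a priori rule gives the error $O(\delta^{p/(p+1)})$ after about $\delta^{-1/(p+1)}\log(1/\delta)$ exact evaluations.

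Several related results are known. Tautenhahn [16] proved these Hölder rates for the exact Lavrentiev solution without self-adjointness, under conditions at $x^\dagger$; see also [4]. Lavrentiev regularization saturates at $\delta^{1/2}$ (see [12]), and the same limit appears in the recent study [15] of a Newton-type version. The frozen Gauss–Newton methods of Mahale and Nair [8] and Jin [5] can use higher smoothness, but they require $F'(x_0)$ and its adjoint. Accelerated solvers with inexact gradients are analysed in [13, 18].

A derivative-free method can try to imitate $F'(x_0)$ by differences of values of $F$. These values usually come from a numerical computation, so it matters what their errors do. In this paper an *evaluation* at $x$ returns an element within distance $\eta$ of $F(x)$, where $0<\eta\le\delta$. The errors are arbitrary and may change from call to call. For a linear equation, a linear perturbation of the operator of size $\eta\le\delta$ does not affect the rate $\delta^{p/(p+1)}$, whatever $p$ is (see [17]).

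Our aim is to find the exact effect of such errors under the nonlinearity condition of [2]. We show that they replace the source function $\varphi$ by

$$\varphi_\eta(\lambda):=\varphi(\lambda)+\sqrt{k_0\eta\lambda}, \tag{1.2}$$

where $k_0$ is the nonlinearity constant. This holds both for the attainable accuracy and for its cost (Theorems 4.1 and 4.4). For $\varphi(\lambda)=\lambda^p$ and self-adjoint derivatives, the orders compare as follows.

| | Values of $F$ | Range of $p$ | Error | Evaluations |
|---|---|---|---|---|
| [2] | exact | $p\le1$ | $\delta^{p/(p+1)}$ | $\delta^{-1/(p+1)}\log(1/\delta)$ |
| Theorem 4.1 | exact | $p>0$ | $\delta^{p/(p+1)}$ | $\delta^{-1/(2p+2)}$ |
| Theorem 4.1 | $\eta=\delta$ | $p\le2$ | $\delta^{p/(p+1)}$ | $\delta^{-1/(2p+2)}$ |
| Theorem 4.1 | $\eta=\delta$ | $p\ge2$ | $\delta^{2/3}$ | $\delta^{-1/6}$ |

Without self-adjointness we obtain the same errors with the square of the number of evaluations. All our orders are sharp for deterministic methods. In particular, the saturation at $\delta^{2/3}$ in the last row belongs to the problem and cannot be removed by another method. To our knowledge, neither the upper nor the lower bound expressed by (1.2) was known.

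The construction draws on earlier ideas. Filtering $x-x_0$ with a function of a frozen derivative comes from methods such as [5, 8]. Products of resolvents with geometric parameters come from [3], and replacing derivatives by differences is standard in Jacobian-free methods [6]. What we add is a realization of the filter by rescaled nonlinear Lavrentiev equations, a choice of scales that balances evaluation errors against linearization errors, and a stopping rule that preserves this balance.

Section 2 describes the method. Section 3 bounds its iterates under a source condition. Section 4 treats stopping rules, proves the lower bounds and gives an example.

## 2 The method and its basic properties

Throughout, $r_0,\beta_0>0$ are given and the following conditions hold:

(i) $\|x^\dagger-x_0\|\le r_0$ and $B:=\overline{B(x_0,2r_0)}\subseteq D(F)$.

(ii) $F$ is Fréchet differentiable on $B$, with $\|F'(x)\|\le\beta_0$ there.

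In the *self-adjoint case* we also assume that $F'(x)$ is self-adjoint for all $x\in B$, and we put $\gamma=1/2$. In the *general case* we put $\gamma=1$.

Let $K\subseteq B$ be a closed ball with metric projection $P$. For $f,z\in X$ and $0<\alpha\le\beta_0$ let

$$G(x):=F(x)-f+\alpha(x-z).$$

This operator is strongly monotone with constant $\alpha$ and Lipschitz continuous with constant $\beta:=2\beta_0$. Hence there is exactly one $x^*\in K$ with

$$\langle G(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in K. \tag{2.1}$$

Suppose that one evaluation provides a value $\tilde G(x)$ with $\|\tilde G(x)-G(x)\|\le\nu$, where $\nu>0$.

**The inner solver.** A *cycle* starts from a point $x\in K$. In the general case it consists of $\lceil6\beta/\alpha\rceil$ extragradient steps [7],

$$w=P(x-h\tilde G(x)),\qquad x\leftarrow P(x-h\tilde G(w)),\qquad h=\frac1{2\beta}.$$

In the self-adjoint case we use Nesterov's acceleration [10] in the form of [1]. Put $v_0=w_0=x$, $t_i=2/(i+2)$ and $l=\lceil8\sqrt{\beta/\alpha}\,\rceil-1$. For $0\le i<l$ let

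$$\bar w_i=(1-t_i)w_i+t_iv_i,\qquad v_{i+1}=P\Big(v_i-\frac{\tilde G(\bar w_i)}{t_i\beta}\Big),\qquad w_{i+1}=(1-t_i)w_i+t_iv_{i+1}.$$

The cycle ends at $w_l$. In either case, the solver repeats cycles until one of them ends within distance $50\nu/\alpha$ of its starting point. It returns the end point of that cycle.

The next lemma uses standard arguments; the treatment of the errors in the accelerated case follows [13].

**Lemma 2.1.** *Started at $x\in K$, the inner solver returns a point of $K$ within distance $50\nu/\alpha$ of $x^*$. With an absolute constant $C$, the number of evaluations is at most*

$$C\Big(\frac{\beta_0}{\alpha}\Big)^{\gamma}\log\Big(2+\frac{\alpha\|x-x^*\|}{\nu}\Big).$$

*Proof.* We first show that a cycle leading from $x$ to $x^+$ satisfies

$$\|x^+-x^*\|\le\tfrac14\|x-x^*\|+18\nu/\alpha. \tag{2.2}$$

We use the projection inequality: if $x'=P(x-g)$ and $x''\in K$, then

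$$2\langle g,x'-x''\rangle\le\|x-x''\|^2-\|x'-x''\|^2-\|x-x'\|^2. \tag{2.3}$$

*General case.* Consider one step from $x$ to $x'$ with exact values. Two applications of (2.3) give

$$\begin{aligned}\|x'-x^*\|^2\le{}&\|x-x^*\|^2-\|x-w\|^2-\|w-x'\|^2\\&+2h\langle G(x)-G(w),x'-w\rangle-2h\langle G(w),w-x^*\rangle\\ \le{}&\|x-x^*\|^2-\tfrac34\|x-w\|^2-2h\alpha\|w-x^*\|^2\\ \le{}&(1-h\alpha)\|x-x^*\|^2.\end{aligned}$$

So an exact step multiplies the distance to $x^*$ by at most $1-h\alpha/2$. Inexact values change the result of the step by at most $h\nu+h^2\beta\nu=3h\nu/2$. After a cycle the distance is therefore at most $\exp(-3/2)\|x-x^*\|+3\nu/\alpha$, which gives (2.2).

*Self-adjoint case.* The field $G$ is Lipschitz and has a symmetric derivative. By Green's formula its integral around any triangle in $K$ vanishes. Thus $G$ has a potential $\Psi$ on $K$, which is strongly convex with constant $\alpha$. Put $\Delta_i=\Psi(w_i)-\Psi(x^*)$ and $d_i=\|v_i-x^*\|$. By (2.1), $\Delta_i\ge\frac\alpha2\|w_i-x^*\|^2$.

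The Lipschitz bound, convexity and (2.3) give

$$\begin{aligned}\Delta_{i+1}&\le(1-t_i)\Delta_i+t_i\langle G(\bar w_i),v_{i+1}-x^*\rangle+\tfrac12\beta t_i^2\|v_{i+1}-v_i\|^2\\&\le(1-t_i)\Delta_i+\tfrac12\beta t_i^2(d_i^2-d_{i+1}^2)+t_i\nu d_{i+1}.\end{aligned}$$

Divide by $t_i^2$ and sum, using $t_0=1$ and $(1-t_i)/t_i^2\le1/t_{i-1}^2$. With $\bar d=\max_{i\le l}d_i$ and $Z=(l+1)^2\nu/\beta$, we get

$$\frac{(j+1)^2}{2\beta}\Delta_j+d_j^2\le d_0^2+Z\bar d,\qquad1\le j\le l.$$

Hence $\bar d\le d_0+Z$, and

$$\|w_l-x^*\|\le\frac{2\sqrt{\beta/\alpha}}{l+1}(d_0+Z).$$

Since $8\sqrt{\beta/\alpha}\le l+1\le9\sqrt{\beta/\alpha}$, this proves (2.2).

By (2.2), the distance to $x^*$ after $i$ cycles is at most $4^{-i}\|x-x^*\|+24\nu/\alpha$. Once the first term is at most $\nu/\alpha$, the next cycle passes the termination test. This gives the bound on the evaluations. For the last cycle, (2.2) and the test give

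$$\|x^+-x^*\|\le\tfrac14\big(\|x^+-x^*\|+50\nu/\alpha\big)+18\nu/\alpha,$$

so $\|x^+-x^*\|\le41\nu/\alpha$. □

Let $R_\alpha(z)$ denote the solution of (2.1) for $K=B$ and $f=y$. Note that $R_\alpha(x^\dagger)=x^\dagger$. We need two classical properties of this resolvent.

**Lemma 2.2.** *The map $R_\alpha$ is nonexpansive. If $\alpha'\le\alpha$, then*

$$\alpha'\|z-R_{\alpha'}(z)\|\le\alpha\|z-R_\alpha(z)\|.$$

*Proof.* Let $x=R_\alpha(z)$ and $x'=R_{\alpha'}(z')$. Adding the two inequalities (2.1) and using monotonicity gives

$$\langle\alpha(z-x)-\alpha'(z'-x'),x-x'\rangle\ge0.$$

For $\alpha=\alpha'$ this proves the first claim. For $z=z'$, put $d=\|z-x\|$ and $d'=\|z-x'\|$. The Cauchy–Schwarz inequality gives $(\alpha d-\alpha'd')(d-d')\le0$. If $\alpha'd'>\alpha d$, both factors would be negative, which is impossible. □

**The method.** Fix $k_0>0$ with $q:=k_0r_0<1$ and an integer $m\ge1$. These will be the constants of Assumptions 3.1 and 3.2. Put

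$$Q=2^m,\qquad\theta=\frac{(1-q)^2}{8Q},\qquad\mu_j=2^{-j}\beta_0,\qquad\alpha_j=\theta\mu_j,\qquad\sigma=(k_0\delta\eta)^{1/3}.$$

For $k=1,2,\dots$, step $k$ has two parts.

(1) Put $u_0=x_{k-1}-x_0$. For $j=1,\dots,k$ put

$$\varepsilon_j=\frac{\delta}{\mu_j}+\sigma\Big(\frac{\|u_{j-1}\|}{\mu_j}\Big)^{2/3},\qquad s_j=\frac{\eta}{\mu_j\varepsilon_j}, \tag{2.4}$$

and run the inner solver from $x_0$ with

$$K=\overline{B(x_0,s_j\|u_{j-1}\|)},\quad f=F(x_0),\quad z=x_0+s_ju_{j-1},\quad\alpha=\mu_j,\quad\nu=2\eta.$$

Define $u_j$ by writing the result as $x_0+s_ju_j$.

(2) Run the inner solver from $x_{k-1}$ with

$$K=B,\quad f=y,\quad z=x_{k-1}-u_k,\quad\alpha=\alpha_k,\quad\nu=2\delta.$$

The result is $x_k$.

In forming $\tilde G$, the element $f$ is replaced by a stored evaluation at $x_0$ in part (1), and by $y^\delta$ in part (2). The stated values of $\nu$ are therefore valid. Since $s_j\le\eta/\delta\le1$ and $\|u_j\|\le\|u_{j-1}\|\le2r_0$, all evaluations take place in $B$. The quantities $u_j,\varepsilon_j,s_j$ are computed afresh in each step. By Lemma 2.1,

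$$\|x_k-R_{\alpha_k}(x_{k-1}-u_k)\|\le100\,\delta/\alpha_k. \tag{2.5}$$

## 3 Error bounds under source conditions

Let $A=F'(x_0)$. From now on we impose the following two assumptions. The first consists of the nonlinearity and smallness conditions of [2].

**Assumption 3.1.** We have $q=k_0r_0<1$, and for all $x\in B$ and $v\in X$ there is $\Phi(x,v)\in X$ with

$$[F'(x)-A]v=A\Phi(x,v),\qquad\|\Phi(x,v)\|\le k_0\|x-x_0\|\|v\|.$$

**Assumption 3.2.** We have $x_0-x^\dagger=\varphi(A)v$ with $\|v\|\le1$. Here $\varphi$ is continuous and strictly increasing on $[0,\beta_0]$, with $\varphi(0)=0$ and $\varphi(\lambda)\le2^m\varphi(\lambda/2)$. For some constants $c_\varphi$ and $p_0$, one of the following holds:

(a) $p_0<2$ and $\varphi(\lambda)\le c_\varphi(\lambda/\alpha)^{p_0}\varphi(\alpha)$ for $0<\alpha\le\lambda\le\beta_0$;

(b) $p_0>1$ and $\varphi(\lambda)\le c_\varphi\lambda^{p_0}$ for $0\le\lambda\le\beta_0$.

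In the general case we admit only $\varphi(\lambda)=\lambda^p$ with $0<p\le m$, and $A^p$ is the fractional power of the monotone operator $A$.

Every positive power satisfies (a) or (b). The condition $\sup_\lambda\alpha\varphi(\lambda)/(\lambda+\alpha)\le\varphi(\alpha)$ of [2] gives (a) with $p_0=1$, and it allows $m=2$. If $\varphi$ is given only up to some $a_0<\beta_0$, extend it by $\lambda\varphi(a_0)/a_0$. Thus the hypotheses of [2, Theorem 4.1] imply ours.

The letters $c,C$ will denote positive constants that depend only on $\beta_0,k_0,r_0,m,\varphi$. Repeated halving gives

$$\varphi(\lambda)\le Q(\lambda/\alpha)^m\varphi(\alpha),\qquad0<\alpha\le\lambda\le\beta_0, \tag{3.1}$$

and the same inequality holds for $\varphi_\eta$.

**Lemma 3.3.** *If $x$ and $x+d$ lie in $B$, there is $\xi\in X$ with*

$$F(x+d)-F(x)=A(d+\xi),\qquad\|\xi\|\le k_0\big(\|x-x_0\|+\tfrac12\|d\|\big)\|d\|.$$

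*Proof.* Let $b$ be the stated bound. Integrating the derivative of $t\mapsto\langle F(x+td),g\rangle$ and using Assumption 3.1 gives

$$|\langle F(x+d)-F(x)-Ad,g\rangle|\le b\|A^*g\|\quad\text{for all }g\in X.$$

So the inner product defines a linear functional of $A^*g$ with norm at most $b$. Take for $\xi$ its Riesz representative. □

Put

$$J_\alpha=\alpha(A+\alpha I)^{-1},\qquad H_0=I,\qquad H_k=J_{\mu_k}\cdots J_{\mu_1}.$$

These operators commute. Monotonicity gives $\|(A+\alpha I)w\|^2\ge\|Aw\|^2+\alpha^2\|w\|^2$. Together with the identity $J_\alpha(I-J_\mu)=\frac\alpha\mu(I-J_\alpha)J_\mu$, this yields

$$\|J_\alpha\|\le1,\qquad\|I-J_\alpha\|\le1,\qquad\|J_\alpha(I-J_\mu)\|\le\alpha/\mu. \tag{3.2}$$

**Lemma 3.4.** *There is a constant $\kappa$, depending only on $\beta_0,r_0,m,\varphi$, such that*

$$\|H_k(x_0-x^\dagger)\|\le\kappa\varphi(\mu_k)\quad\text{for all }k\ge0.$$

*Proof.* We first show that $\|J_\alpha^m\varphi(A)\|\le Q\varphi(\alpha)$ for $0<\alpha\le\beta_0$. In the self-adjoint case this follows from (3.1) and the spectral theorem. In the general case, Balakrishnan's formula

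$$A^s=\frac{\sin\pi s}{\pi}\int_0^\infty t^{s-1}(I-J_t)\,dt,\qquad0<s<1,$$

and (3.2) give

$$\|J_\alpha A^s\|\le\frac{\sin\pi s}{\pi}\int_0^\infty t^{s-1}\min\{1,\alpha/t\}\,dt\le2\alpha^s.$$

The final bound also holds for $s=1$. Take $s=p/m$ and raise to the power $m$.

For $\alpha\le\mu$ we have $J_\alpha=[\frac\alpha\mu I+(1-\frac\alpha\mu)J_\alpha]J_\mu$, so $\|J_\alpha w\|\le\|J_\mu w\|$. For $k\ge m$ it follows that

$$\|H_k(x_0-x^\dagger)\|\le\|J_{\mu_{k-m}}^m\varphi(A)\|\le Q^{m+1}\varphi(\mu_k).$$

For $k<m$ the left side is at most $r_0\le r_0\varphi(\mu_k)/\varphi(\mu_m)$. □

The next lemma says that a Lavrentiev step contracts the part of the error that passes through $I-H_k$.

**Lemma 3.5.** *For $x\in B$, $z\in X$ and $k\ge1$,*

$$\|R_{\alpha_k}(z)-x^\dagger\|\le\frac1{2Q}\|x-x^\dagger\|+\|z-x+H_k(x-x^\dagger)\|.$$

*Proof.* Let $w=(I-H_k)(x-x^\dagger)$. Since $I-H_k=\sum_{j=1}^k(I-J_{\mu_j})H_{j-1}$, (3.2) gives

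$$\|J_{\alpha_k}w\|\le\sum_{j=1}^k\frac{\alpha_k}{\mu_j}\|x-x^\dagger\|\le2\theta\|x-x^\dagger\|.$$

The function $d(t)=R_{\alpha_k}(x^\dagger+tw)-x^\dagger$ is continuous on $[0,1]$, and $d(0)=0$.

Suppose that $\|d(t)\|\le(1-q)r_0$. Then $x^\dagger+d(t)$ is interior to $B$, so (2.1) becomes the equation

$$F(x^\dagger+d(t))-F(x^\dagger)+\alpha_kd(t)=\alpha_ktw.$$

By Lemma 3.3, $d(t)=tJ_{\alpha_k}w-(I-J_{\alpha_k})\xi$ with $\|\xi\|\le\frac{1+q}2\|d(t)\|$. Since $Q\ge2$ and $\|x-x^\dagger\|\le3r_0$, we get

$$\|d(t)\|\le\frac{4\theta}{1-q}\|x-x^\dagger\|=\frac{1-q}{2Q}\|x-x^\dagger\|\le\frac34(1-q)r_0.$$

By continuity, $\|d(t)\|$ never reaches $(1-q)r_0$, so the last estimate holds at $t=1$. The claim follows because $R_{\alpha_k}$ is nonexpansive and $z-(x^\dagger+w)=z-x+H_k(x-x^\dagger)$. □

Part (1) of the method approximates $H_ku_0$. Its linearization errors lie in the range of $A$ and are damped by later resolvents. Its evaluation errors need not be damped. The scales (2.4) balance the two kinds of error. Put $E_j=\varepsilon_1+\dots+\varepsilon_j$ and $E_0=0$.

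**Lemma 3.6.** *In step $k$, for $0\le j\le k$ and every $l\ge j$,*

$$\|J_{\mu_l}\cdots J_{\mu_{j+1}}u_j-H_lu_0\|\le100E_j+\frac{\mu_l}{\delta}E_j^2,$$

*where the product is $I$ if $l=j$.*

*Proof.* We claim that, for $1\le i\le k$,

$$u_i=J_{\mu_i}u_{i-1}+(I-J_{\mu_i})\xi_i+\xi_i',\qquad\|\xi_i\|\le\frac{\mu_i\varepsilon_i^2}{\delta},\qquad\|\xi_i'\|\le100\varepsilon_i. \tag{3.3}$$

This is trivial if $u_{i-1}=0$. Otherwise let $x_0+d$ solve the problem (2.1) that defines $u_i$. Since $K$ is a ball about $x_0$, we have $G(x_0+d)=-td$ for some $t\ge0$, and $t=0$ unless $\|d\|=s_i\|u_{i-1}\|$. Taking the inner product with $d$ and using monotonicity gives

$$(\mu_i+t)\|d\|^2\le\mu_is_i\|u_{i-1}\|\|d\|.$$

Thus $t=0$ in all cases, that is,

$$F(x_0+d)-F(x_0)+\mu_id=\mu_is_iu_{i-1}.$$

By Lemma 3.3, $d/s_i=J_{\mu_i}u_{i-1}+(I-J_{\mu_i})\xi_i$, where

$$\|\xi_i\|\le k_0s_i\|u_{i-1}\|^2=\frac{\mu_i}{\delta\varepsilon_i}\,\sigma^3\Big(\frac{\|u_{i-1}\|}{\mu_i}\Big)^2\le\frac{\mu_i\varepsilon_i^2}{\delta}.$$

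Lemma 2.1 gives $\|u_i-d/s_i\|\le100\eta/(\mu_is_i)=100\varepsilon_i$. This proves (3.3).

The difference in the lemma equals

$$\sum_{i=1}^jJ_{\mu_l}\cdots J_{\mu_{i+1}}\big[(I-J_{\mu_i})\xi_i+\xi_i'\big].$$

By (3.2), the $i$th term has norm at most $(\mu_l/\mu_i)\|\xi_i\|+\|\xi_i'\|$. Summation completes the proof. □

For $\delta\le\beta_0\varphi(\beta_0)$ define $\lambda_*$ and $\omega_*$ by

$$\lambda_*\varphi_\eta(\lambda_*)=\delta,\qquad\omega_*=\varphi_\eta(\lambda_*)=\delta/\lambda_*.$$

Then

$$\max\{\psi^{-1}(\delta),\sigma\}\le\omega_*\le\psi^{-1}(\delta)+\sigma. \tag{3.4}$$

Indeed, $\lambda_*$ is at most the root of $\alpha\varphi(\alpha)=\delta$, so $\varphi(\lambda_*)\le\psi^{-1}(\delta)\le\omega_*$. Also $\sigma^3=k_0\eta\lambda_*\omega_*$, so $\sqrt{k_0\eta\lambda_*}\le\sigma\le\omega_*$. In particular, $\omega_*\to0$ as $\delta\to0$, uniformly in $\eta\le\delta$.

Given $M\ge\max\{2,\kappa\}$, let $N\ge1$ be the least integer with $\mu_N\le\lambda_*/M$. Put

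$$\omega=\delta/\mu_N,\qquad\Omega_j=\kappa\varphi(\mu_j)+126\,\theta^{-1}2^{N-j}\omega\quad(0\le j\le N).$$

These quantities are used only in the analysis. They satisfy

$$M\omega_*\le\omega\le2M\omega_*,\qquad\Omega_j\le\Omega_{j-1}\le Q\Omega_j,\qquad\Omega_N\le127\,\omega/\theta=127\,\delta/\alpha_N. \tag{3.5}$$

**Theorem 3.7.** *There are $M$ and $\delta_0\in(0,1]$, depending only on $\beta_0,k_0,r_0,m,\varphi$, with the following property. If $0<\eta\le\delta\le\delta_0$, then in every step $k\le N$,*

$$\|x_k-x^\dagger\|\le2\Omega_k, \tag{3.6}$$

$$\|u_j\|\le2\Omega_{k-1}+\Omega_j\quad(0\le j\le k), \tag{3.7}$$

$$\|H_Nu_0\|\le\|u_k\|+26\,\omega/\theta. \tag{3.8}$$

*Proof.* We first choose $M$ and $\delta_0$ so that

$$\Sigma:=\sigma\sum_{j=1}^N\Big(\frac{\min\{2r_0,3Q\Omega_j\}}{\mu_j}\Big)^{2/3}\le2\omega. \tag{3.9}$$

In this part of the proof, $C$ does not depend on $M$. Splitting $\Omega_j$ into its two terms gives $\Sigma\le C(\Sigma_1+\Sigma_2)$, where

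$$\Sigma_1=\sigma\sum_{j=1}^N\Big(\frac{\varphi(\mu_j)}{\mu_j}\Big)^{2/3},\qquad\Sigma_2=\sigma\sum_{j=1}^N\Big(\frac{\min\{1,2^{N-j}\omega\}}{\mu_j}\Big)^{2/3}.$$

Write $i=N-j$. Since $\eta\le\delta$, we have $\sigma\mu_j^{-2/3}\le k_0^{1/3}(2^{-i}\omega)^{2/3}$. Also, both $\varphi(\mu_N)$ and $\sigma$ are at most $\omega_*\le\omega/M$.

Under (a), $\varphi(\mu_j)^2\le c_\varphi\varphi(\beta_0)2^{p_0i}\varphi(\mu_N)$, so

$$\Sigma_1\le C\omega^{2/3}\varphi(\mu_N)^{1/3}\sum_{i\ge0}2^{(p_0-2)i/3}\le CM^{-1/3}\omega.$$

Under (b),

$$\Sigma_1\le C\sigma\sum_{j\ge1}\mu_j^{2(p_0-1)/3}\le CM^{-1}\omega.$$

Finally, the inequality $\min\{1,t\}^{2/3}\le t^{1/2}$ gives

$$\Sigma_2\le C\sum_{i\ge0}(2^{-i}\omega)^{2/3}(2^i\omega)^{1/2}\le C\omega^{7/6}.$$

Hence $\Sigma\le C(M^{-1/3}+\omega^{1/6})\omega$. We obtain (3.9) by choosing first $M$ large and then $\delta_0$ small.

We now use induction on $k$. By Lemma 3.4, (3.6) holds for $k=0$. Assume it for $k-1$, and consider step $k\le N$.

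Suppose that $E_j\le4\omega$ for some $j\le k$. Since $\theta\le1/16$, Lemma 3.6 gives, for $j\le l\le N$,

$$\|J_{\mu_l}\cdots J_{\mu_{j+1}}u_j-H_lu_0\|\le400\omega+16\cdot2^{N-l}\omega\le26\,\theta^{-1}2^{N-l}\omega. \tag{3.10}$$

Moreover, $\|H_ju_0\|\le\|x_{k-1}-x^\dagger\|+\kappa\varphi(\mu_j)$. Taking $l=j$ in (3.10) therefore proves (3.7) for this $j$. The same argument applies to all smaller indices.

If $j<k$, it follows that $\|u_{i-1}\|\le\min\{2r_0,3Q\Omega_i\}$ for $1\le i\le j+1$. By (2.4) and (3.9),

$$E_{j+1}\le\sum_{i=1}^N\frac\delta{\mu_i}+\Sigma\le4\omega.$$

As $E_0=0$, we conclude that (3.7) and (3.10) hold for all $j\le k$. The choice $j=k$, $l=N$ gives (3.8).

It remains to prove (3.6). Apply Lemma 3.5 with $x=x_{k-1}$ and $z=x_{k-1}-u_k$. Here

$$z-x+H_k(x-x^\dagger)=(H_ku_0-u_k)+H_k(x_0-x^\dagger).$$

Using (2.5), (3.10) and Lemma 3.4, we obtain

$$\|x_k-x^\dagger\|\le\frac{100\omega}{\theta}+\frac{\Omega_{k-1}}Q+\frac{26}{\theta}2^{N-k}\omega+\kappa\varphi(\mu_k)\le2\Omega_k.\qquad\square$$

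## 4 Stopping rules and their optimality

### 4.1 Adaptive stopping rule

Put $\tau=700Q$. We stop at the first step $k=k_*$ in which

$$\|u_k\|+\|x_k-x_{k-1}\|\le\tau\delta/\alpha_k. \tag{4.1}$$

The method and this rule use the numbers $\beta_0,k_0,r_0,m,\delta,\eta,\gamma$. They do not use $\varphi$.

**Theorem 4.1.** *Let (i), (ii) and Assumptions 3.1 and 3.2 hold, and let $0<\eta\le\delta\le\delta_0$. Then the method stops, and*

$$\|x_{k_*}-x^\dagger\|\le C_1\omega_*\le C_1\big(\psi^{-1}(\delta)+(k_0\delta\eta)^{1/3}\big).$$

*The total number of evaluations is at most $C_2\lambda_*^{-\gamma}=C_2(\omega_*/\delta)^\gamma$. The constants $C_1,C_2$ depend only on $\beta_0,k_0,r_0,m,\varphi$.*

*Proof. Termination.* If step $N$ is reached, (3.5)–(3.7) give

$$\|u_N\|+\|x_N-x_{N-1}\|\le(4Q+3)\Omega_N\le127(4Q+3)\frac{\delta}{\alpha_N}\le\frac{\tau\delta}{\alpha_N}.$$

Thus $k_*\le N$.

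*Error.* Let $k=k_*$ and $x=x_{k-1}$. By (2.5), (4.1) and nonexpansiveness,

$$\|x-R_{\alpha_k}(x)\|\le\|x-x_k\|+100\delta/\alpha_k+\|u_k\|\le(\tau+100)\delta/\alpha_k.$$

Lemma 2.2 transfers this bound to the index $N$:

$$\|x-R_{\alpha_N}(x)\|\le(\tau+100)\delta/\alpha_N=(\tau+100)\omega/\theta.$$

By (3.8), (4.1) and Lemma 3.4,

$$\|H_N(x-x^\dagger)\|\le(\tau+26)\omega/\theta+\kappa\varphi(\mu_N)\le C\omega.$$

Lemma 3.5, with index $N$ and $z=x$, now gives

$$\|x-x^\dagger\|\le\frac1{2Q}\|x-x^\dagger\|+C\omega.$$

Since $\|x_k-x\|\le\tau\omega/\theta$ and $\omega\le2M\omega_*$, the error bound follows.

*Cost.* Consider a step $k\le N$. In the $j$th call of part (1), the initial distance to $x^*$ is at most $s_j\|u_{j-1}\|\le3Q(\eta/\delta)\Omega_j$. In part (2) it is at most $(2Q+3)\Omega_k$, by (2.5) and (3.6). Moreover, (3.5) gives

$$\mu_j\Omega_j/\delta\le127\,\theta^{-1}(2Q)^{N-j}.$$

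By Lemma 2.1, the $j$th call of part (1) needs at most $C2^{\gamma j}(N-j+1)$ evaluations. Part (2) obeys the same bound with $j=k$. The total is at most

$$C\sum_{j=1}^N2^{\gamma j}(N-j+1)^2\le C2^{\gamma N}\le C\lambda_*^{-\gamma}.\qquad\square$$

**Remark 4.2.** If the values of $F$ are exact, run the method with $\eta=\delta^2$. The error is then $O(\psi^{-1}(\delta))$ and the cost is $O(\alpha_\delta^{-\gamma})$, where $\alpha_\delta\varphi(\alpha_\delta)=\delta$. Under the hypotheses of [2], this is $O(\alpha_\delta^{-1/2})$ evaluations, including the search for the parameter. The a priori rule of [2] takes a number of steps of order $\alpha_\delta^{-1}\log(1/\varphi(\alpha_\delta))$. We have not tried to optimize the constants.

### 4.2 A priori rule for a given budget, and lower bounds

Fix $x_0,r_0,\beta_0,k_0,m,\varphi$ and one of the two cases. Let $\mathcal P$ be the class of pairs $(F,x^\dagger)$, with $F$ monotone, that satisfy (i), (ii) and Assumptions 3.1 and 3.2 in that case.

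Consider deterministic methods that know these parameters and $\delta,\eta,y^\delta$, and that use at most $n$ adaptively chosen evaluations in $B$. The worst-case error of such a method is the supremum of its error over $\mathcal P$, over all $y^\delta$ with $\|y^\delta-F(x^\dagger)\|\le\delta$, and over all evaluation errors of norm at most $\eta$. Let $\operatorname{err}_n(\delta,\eta)$ be the infimum of these worst-case errors.

For the lower bounds we may take $x_0=0$. Put

$$b=\beta_0/2,\qquad a=\tfrac12\min\{r_0,\varphi(b),b\}.$$

Part (2) of the next lemma is the source of the square root in (1.2). A nonlinear perturbation that is too small to be detected can turn an approximate eigenvector of $F'(0)$ into an exact one.

**Lemma 4.3.** *Let $k_0\eta\le\lambda\le b$ and $\chi=\frac12\sqrt{k_0\eta\lambda}$. Let $L$ be linear with $\|L\|\le b$ and $\langle Lx,x\rangle\ge\lambda\|x\|^2$, and let $L$ be self-adjoint in the self-adjoint case. Let $e,\zeta$ be orthonormal vectors with $Le=be$. Put*

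$$w_1=\frac{a\varphi(\lambda)}{\varphi(b)}\zeta,\qquad w_2=ae+\frac{a\chi}{2b}\zeta.$$

*Then:*

(1) *$(L,w_1)\in\mathcal P$.*

(2) *There is $F$ with $(F,w_2)\in\mathcal P$ and $\|F(x)-Lx\|\le\eta/\sqrt2$ for all $x\in X$.*

*Proof.* We have $\|\varphi(L)^{-1}\|\le1/\varphi(\lambda)$. In the self-adjoint case this is the spectral theorem. In the general case it follows from

$$L^{-p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}\exp(-tL)\,dt,\qquad\|\exp(-tL)\|\le\exp(-\lambda t).$$

Since $\|w_1\|\le\min\{r_0,\varphi(\lambda)\}$, this proves (1).

For (2), note that $\chi\le\lambda/2$ and $a\le\|w_2\|\le2a$. The vector $g=bw_2-Lw_2$ satisfies $\|g\|\le a\chi\le\chi\|w_2\|$. Hence there is a self-adjoint operator $W$ of rank at most two with $Ww_2=g$ and $\|W\|\le\chi$. Indeed, take a multiple of a reflection on a plane containing $w_2$ and $g$, and zero on the orthogonal complement.

Write $W=\sum_{i=1}^2\chi_i\langle\cdot,g_i\rangle g_i$ with orthonormal $g_i$ and $|\chi_i|\le\chi$. With $t=\eta/(2\chi)$, define

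$$F(x)=Lx+\sum_{i=1}^2\chi_it\sin\Big(\frac{\langle x,g_i\rangle}t\Big)g_i.$$

Then $\|F(x)-Lx\|\le\sqrt2\chi t=\eta/\sqrt2$. The operator $F'(x)-L$ is self-adjoint with norm at most $\chi\le\lambda/2$. So $F$ is monotone, $\|F'(x)\|\le\beta_0$, and $A=F'(0)=L+W$ satisfies $\|A^{-1}\|\le2/\lambda$. Moreover,

$$\|A^{-1}(F'(x)-A)\|\le\frac2\lambda\cdot\frac{\chi\|x\|}t=k_0\|x\|,$$

which gives Assumption 3.1. Finally, $Aw_2=bw_2$, so $\varphi(A)w_2=\varphi(b)w_2$. As $\|w_2\|\le\min\{r_0,\varphi(b)\}$, condition (i) and Assumption 3.2 hold too. □

**Theorem 4.4.** *Let $X$ be infinite-dimensional, and put $\lambda_n=\beta_0n^{-1/\gamma}$. There is $\delta_1>0$ such that, for $0<\eta\le\delta\le\delta_1$ and all $n\ge1$,*

$$\operatorname{err}_n(\delta,\eta)\asymp\psi^{-1}(\delta)+(\delta\eta)^{1/3}+\varphi(\lambda_n)+\sqrt{\eta\lambda_n}.$$

*The number $\delta_1$ and the two implied constants depend only on $\beta_0,k_0,r_0,m,\varphi$.*

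*Proof.* By (3.4), the right side is comparable to $\varphi_\eta(\bar\lambda)$, where $\bar\lambda=\max\{\lambda_*,\lambda_n\}$. Choose $\delta_1\le\delta_0$ so small that $\lambda_*\le b$ and $k_0\omega_*\le1$ throughout the stated range. Then $\lambda_*=\delta/\omega_*\ge k_0\eta$.

*Upper bound.* Put $\lambda=\max\{\lambda_*,(C_2/n)^{1/\gamma}\}$, so that $\lambda\le C\bar\lambda$. Suppose that $\lambda\le\beta_0$ and $\delta':=\lambda\varphi_\eta(\lambda)\le\delta_0$. Since $\delta'\ge\delta$, we may run the method with $\delta'$ in place of $\delta$. By Theorem 4.1 and (3.1), it uses at most $n$ evaluations and has error at most $C_1\varphi_\eta(\lambda)\le C\varphi_\eta(\bar\lambda)$.

Otherwise $\lambda\ge c$, and hence $\varphi_\eta(\bar\lambda)\ge c$. It then suffices to return $x_0$.

*Lower bound from the errors.* Let $\lambda=\lambda_*$ and choose orthonormal vectors $e,\zeta$. Let $L=\lambda I$ on the span of $\zeta$ and $L=bI$ on its orthogonal complement. Apply Lemma 4.3 to both $\zeta$ and $-\zeta$. For all four resulting problems, $Lx$ is an admissible answer to an evaluation at $x$.

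The two problems from part (1) both admit the data $y^\delta=0$, since $\|Lw_1\|\le\lambda\varphi(\lambda)\le\delta$. The two problems from part (2) both admit $y^\delta=abe$, since $\chi\lambda\le\delta/2$ and

$$\|F(w_2)-abe\|\le\frac{a\chi\lambda}{2b}+\frac\eta{\sqrt2}\le\frac\delta4+\frac\delta{\sqrt2}\le\delta.$$

A method gives the same output for the two problems of a pair. For one of them its error is at least half the distance between the two solutions. Hence

$$\operatorname{err}_n(\delta,\eta)\ge\max\Big\{\frac{a\varphi(\lambda_*)}{\varphi(b)},\frac{a\chi}{2b}\Big\}\ge c\varphi_\eta(\lambda_*). \tag{4.2}$$

*Lower bound from the budget.* We combine Lemma 4.3 with the classical chain and resisting oracle construction (see [9, 10]). Put

$$\rho=1-\frac1{4n+2},\qquad\lambda=\frac b4(1-\rho)^{1/\gamma}\ge\frac{\lambda_n}{288}.$$

By (3.1), it suffices to prove $\operatorname{err}_n(\delta,\eta)\ge c\varphi_\eta(\lambda)$. If $\lambda\le\lambda_*$, this follows from (4.2). So assume $\lambda>\lambda_*$, which implies $\lambda\ge k_0\eta$.

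For an orthonormal sequence $e,f_0,f_1,\dots$, let $S$ be the shift $f_i\mapsto f_{i+1}$ on the closed span $Y$ of the $f_i$. Define $L=bI$ on $Y^\perp$, and on $Y$ put

$$L=\begin{cases}\frac b4(I-\rho S)&\text{in the general case},\\[2pt]\frac b4(I-\rho S^*)(I-\rho S)&\text{in the self-adjoint case}.\end{cases}$$

Then $L$ satisfies the hypotheses of Lemma 4.3. The unit vector $\zeta=\sqrt{1-\rho^2}\sum_{i\ge0}\rho^if_i$ satisfies

$$L\zeta=\tfrac b4\sqrt{1-\rho^2}\,f_0.$$

Fix $j\in\{1,2\}$, and consider the problem of Lemma 4.3 with solution $w_j$. The answers $Lx$ are admissible. So are the data $y^\delta=Lw_j$, and these depend only on $e$ and $f_0$.

Given a method, fix $e,f_0$ and choose the other vectors while it runs. At its $i$th evaluation, choose $f_{2i-1}$ so that the evaluation point lies in the span of $e,f_0,\dots,f_{2i-1}$. Then choose any further orthonormal vector $f_{2i}$. Since $L$ is tridiagonal, the answer $Lx$ is determined by the vectors chosen so far.

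The output is thus determined by $e,f_0,\dots,f_{2n}$. Extend these vectors to an orthonormal sequence, and form a second extension by changing the signs of all $f_i$ with $i>2n$. The method gives the same output for both extensions. The two vectors $\zeta$ have distance $2\rho^{2n+1}\ge1$, by Bernoulli's inequality. The worst-case error is therefore at least $a\varphi(\lambda)/(2\varphi(b))$ for $j=1$, and at least $a\chi/(4b)$ for $j=2$. This proves the required bound. □

**Corollary 4.5.** *In the setting of Theorem 4.4, let $\varphi(\lambda)=\lambda^p$ with $0<p\le m$.*

(1) *The best accuracy, $\inf_n\operatorname{err}_n(\delta,\eta)$, has the order $\delta^{p/(p+1)}+(\delta\eta)^{1/3}$. The rate $\delta^{p/(p+1)}$ is attainable if and only if $\eta=O(\delta^{(2p-1)/(p+1)})$. For $p\le2$ this condition follows from $\eta\le\delta$.*

(2) *Every deterministic method that reaches this order of accuracy on $\mathcal P$ needs, in the worst case, at least a constant multiple of $\lambda_*^{-\gamma}$ evaluations. Thus the method with rule (4.1) is order optimal in both error and cost.*

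*Proof.* For (1), let $n\to\infty$ in Theorem 4.4. For (2), the bound $\operatorname{err}_n=O(\omega_*)$ implies $\varphi_\eta(\lambda_n)=O(\varphi_\eta(\lambda_*))$. Since $\varphi_\eta(t\lambda)\ge t^{\min\{p,1/2\}}\varphi_\eta(\lambda)$ for $t\ge1$, this forces $\lambda_n=O(\lambda_*)$. □

We close with an ill-posed equation that satisfies our hypotheses on $F$ but lies outside the self-adjoint setting of [2]. Its nonlinear part has the form of the test operators in [15].

**Example 4.6.** Let $X=L^2(0,1)$, $x_0=0$, $(Vx)(t)=\int_0^tx(s)\,ds$ and $g(t)=(\arctan t)^3$. Put

$$F(x)=Vx+V\big(g(V^*x)\big).$$

This operator is compact. It is monotone because $\langle Vx,x\rangle=\frac12(\int_0^1x)^2$ and $g$ is increasing. Since $\|V^*x\|_\infty\le\|x\|$ and $g',g''$ are bounded, $F$ is Fréchet differentiable, with

$$F'(x)v=Vv+V\big(g'(V^*x)\,V^*v\big).$$

Thus (ii) holds with $\beta_0=1+\|g'\|_\infty$. As $g'(0)=0$, we have $A=V$, which is not self-adjoint. Assumption 3.1 holds with $\Phi(x,v)=g'(V^*x)V^*v$ and $k_0=\|g''\|_\infty$, for any $r_0<1/k_0$.

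If $x^\dagger=V^2v$ with $\|v\|\le1$ and $\|x^\dagger\|\le r_0$, Theorem 4.1 with $m=2$ gives the error $O(\delta^{2/3})$ after $O(\delta^{-1/3})$ evaluations. Each evaluation need only be as accurate as the data.
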